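# Sharp Error Control for Simulation with Optimism in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation with optimism, due to Cho, Bibaut and Kallus, tests the mean of a bandit arm by rerunning the experiment with the competing means biased upward. They prove pointwise asymptotic validity for three designs and ask for a general condition. We give two. For *monotone* designs, we show that the simulated lower tail controls both tails of the observed sample mean, with sharp constants 1 and 2. Reflecting that tail gives a test that needs no stability, no positivity and no extra simulations. It is valid in finite samples for Gaussian arms with known variances, and uniformly asymptotically valid for nonparametric arms after a burn-in. A correction is necessary: the type I error of the original test can tend to one under a monotone design. Even when the simulated sample size is asymptotically deterministic, its worst-case error is asymptotic to $(1+\sqrt2)\alpha/2$ as $\alpha\to0$. For a second class, which contains unmodified Thompson sampling and MOSS, the original test with a randomized bias has asymptotic size exactly $\alpha$, uniformly over ties and near ties.

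## 1 Introduction

After an adaptive experiment, the law of an arm's sample mean depends on the means of all the other arms. These nuisances often cannot be estimated accurately enough for a plug-in bootstrap. Cho, Bibaut and Kallus [1] propose to overestimate them on purpose. Stronger competitors should leave fewer samples for the target arm, and fewer samples should widen the simulated distribution.

Theorem 1 of [1] establishes validity at fixed instances for two-armed explore-then-commit (ETC), for UCB, and for clipped designs with a unique best arm. Each case is treated separately, and in each the simulated statistic is asymptotically normal. The authors leave open whether fewer samples imply wider quantiles in general, and which condition on the design makes the method valid.

**Contributions.** We address both questions with the same simulator and the same statistic.

1. Under every monotone design, the simulated lower tail bounds the true upper tail, and twice the simulated lower tail bounds the true lower tail. This gives finite-sample and uniform error control, even when neither distribution is close to normal (Theorem 1).
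2. Both constants are sharp, and the simulated upper tail cannot be used in general. We also find the exact small-$\alpha$ error inflation of the original test when the simulation is stable (Theorem 2).
3. Under a second condition, met by $K$-armed Thompson sampling and MOSS, the original test needs no correction. The guarantee is uniform over instances, and the bias may exceed the standard error by an arbitrarily slowly growing factor (Theorem 3).

**Outline.** Section 2 fixes the model. Section 3 describes the tests and states the results. Appendix A contains the proofs, and Appendix B lists what is not covered.

### 1.1 Related Works

**Reweighting, Conditioning and Anytime Validity.** Reweighted estimators [2] need positive assignment probabilities. The methods of [3, 4] rely on batches. Confidence sequences [5] hold for all designs, at the price of wider intervals. None of these works studies optimistic simulation.

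**Stability.** Wald intervals are valid when pull counts are asymptotically deterministic, as they are for UCB [6] and for modified forms of Thompson sampling [7]. Stability fails at ties for MOSS [8] and for ordinary Thompson sampling. For the latter, Han [9], extending [10], finds the limit laws at fixed instances. His critical values depend on the set of optimal arms. Theorem 3 needs no knowledge of that set and lets the gaps vary with the horizon.

**Monotone Sampling.** Nie et al. [11] and Shin, Ramdas and Rinaldo [12] show that monotone sampling makes sample means negatively biased. We borrow their use of monotonicity on a reward table. Their results concern expectations at one instance, whereas we compare tail probabilities across instances.

**Simulation-Based Approaches.** The closest work is [1]. Praharaj et al. [13] use a fitted simulator for a different target, the average reward of an algorithm. Paying additively for the failure of a nuisance bound is due to Berger and Boos [14], and Dufour [15] studies Monte Carlo tests with nuisances. Those tests maximize over a set of nuisance values, while optimism simulates at a single one.

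## 2 Notation and Set-up

There are $K\ge2$ arms and $T$ rounds. The $i$-th pull of arm $a$ reveals the entry $X_{a,i}$ of a table of independent rewards. Row $a$ is i.i.d. with mean $\mu_a$ and variance $\sigma_a^2>0$. Write $S_{a,n}=\sum_{i\le n}X_{a,i}$ and $\bar X_{a,n}=S_{a,n}/n$.

The design is known and may depend on $T$. It chooses arms from past observations and an independent seed, and it pulls each arm at least once. Let $N_a$ be the final count of arm $a$, and let $\hat\mu_a=\bar X_{a,N_a}$.

We write $\bar\Phi=1-\Phi$ for the standard normal tail and define $z_\beta$ by $\bar\Phi(z_\beta)=\beta$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Problem Statement

We test $\mu_1=\theta_0$ at level $\alpha\in(0,1)$. All error probabilities are computed under this null. The guarantee in [1] fixes the arms and lets $T\to\infty$. We seek bounds that hold for each $T$, or along every sequence of instances in a class. The second kind is *uniform* control. It includes gaps of order $T^{-1/2}$, which fixed-instance limits miss.

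## 3 Simulation Based Inference

### 3.1 Pseudocode for the Two Tests

**Algorithm 1 (Optimistic Resimulation).** Input: data, design, $\theta_0$, $\alpha$, biases $\epsilon_a$, and number of simulations $B$.

1. Set $\tilde\mu_1=\theta_0$ and $\tilde\mu_a=\hat\mu_a+\epsilon_a$ for $a\ne1$. Let $\tilde\sigma_a^2$ be the true variance if it is known, and the sample variance otherwise.
2. Run the design $B$ times independently on arms $\mathcal N(\tilde\mu_a,\tilde\sigma_a^2)$.
3. Let $R=\hat\mu_1-\theta_0$. Let $R^{(1)},\dots,R^{(B)}$ be its simulated versions, and let $\hat F$ be their empirical CDF.
4. **Original test** [1]: reject if $\hat F(R)\notin[\alpha/2,1-\alpha/2]$.
5. **Reflected test**: compute
$$\hat p=\frac{1+B\hat F(-|R|)}{B+1}.$$
Reject if $R\ge0$ and $\hat p\le\alpha/2$, or if $R<0$ and $\hat p\le\alpha/4$.

Let $\mathcal O=\{\tilde\mu_a\ge\mu_a\text{ for all }a\ne1\}$ be the event that the simulation is optimistic. The bias condition of [1], which we need only in probability, is
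$$\epsilon_a\Big/\sqrt{\log\log N_a/N_a}\to\infty .\tag{1}$$

### 3.2 Optimism under Monotone Designs

Our first condition makes the intuition of [1] precise.

**Definition 1 (Monotone Design).** A design is *monotone* if, for every table and seed, adding a positive constant to row 1 does not decrease $N_1$, and adding a positive constant to another row does not increase $N_1$.

It is *path-monotone with burn-in $m$* if every arm is pulled at least $m$ times and, for each seed, $N_1$ is a function of $(S_{a,n})_{a\le K,\,m\le n\le T}$ that is nondecreasing in the sums of row 1 and nonincreasing in all other sums.

Path-monotone designs are monotone. The following designs are monotone. They are path-monotone if they start with $m$ pulls per arm and use only running means of at least $m$ observations (Appendix A.4).

**Example 1 (ETC).** Explore $K$ arms on any fixed schedule, then commit to the largest sample mean.

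**Example 2 (Index Policies).** Pull the arm with the largest index, breaking ties in a fixed order. An arm's index may depend on $T$, the seed, its own count and its own running means, and must be nondecreasing in those means. This covers the UCB rule of [1], MOSS, greedy sampling and fixed-temperature softmax sampling.

**Example 3 (Two-Armed Randomization).** With $K=2$, pull arm 1 with a probability that depends on the time, the counts and the current sample means. It must be nondecreasing in the first mean and nonincreasing in the second. This covers Gaussian Thompson sampling and $\varepsilon$-greedy, with or without clipping.

#### 3.2.1 Preserving Type I Error by Reflection

**Theorem 1 (Error Control for Monotone Designs).**

**(a)** *Let the design be monotone and the arms Gaussian with known variances. For all $T,K,B$, all means and all $\beta\in(0,1)$,*
$$\mathbb P(\hat p\le\beta,\ R\ge0,\ \mathcal O)\le\beta,\qquad \mathbb P(\hat p\le\beta,\ R<0,\ \mathcal O)\le2\beta.\tag{2}$$
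*Hence the reflected test has type I error at most $\alpha+\mathbb P(\mathcal O^c)$. For $\delta\in(0,1)$, we have $\mathbb P(\mathcal O^c)\le\delta$ when*
$$\epsilon_a=2\sigma_a\sqrt{\frac{\log\big(K(j_a+1)(j_a+2)/\delta\big)}{N_a}},\qquad j_a=\lfloor\log_2N_a\rfloor .$$

**(b)** *Fix $K$ and use sample variances. Take any sequence of path-monotone designs with burn-in $m=m_T$, and any sequence of instances with arbitrary means. Assume one of the following.*

- *(i) The variances are bounded below and, for some $q\in(2,4]$, the $q$-th absolute central moments are bounded and $m^{1/2-1/q}/(\log T)^{3/2}\to\infty$.*
- *(ii) The centered reward laws are fixed with finite variance, and $\liminf m/T>0$.*

*Then (2) holds up to an additive $o(1)$, uniformly in $B$ and $\beta$. Under (1), $\mathbb P(\mathcal O)\to1$, so the reflected test has limiting type I error at most $\alpha$.*

With four moments, a burn-in $m\gg\log^6T$ is enough. Part (b) does not require the design to be continuous in the data or to have a limit.

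#### 3.2.2 Why a Correction Is Needed

Let $B\to\infty$ with $T$. Call the simulation *stable* if the simulated count of arm 1, divided by some deterministic $m_T\to\infty$, tends to one in probability.

Let $S(\alpha)$ be the supremum of the $\limsup$ type I error of the original test. The supremum is over sequences of monotone designs, biases and Gaussian instances with known variances for which $\mathbb P(\mathcal O)\to1$ and the simulation is stable.

**Theorem 2 (Sharpness).**

**(a)** *There is a path-monotone design, with burn-in of order $T/\log\log T$, under which the original test rejects the true null with probability tending to one, for every $\alpha\in(0,1)$.*

**(b)** *For each $\beta<1/2$, neither bound in (2) can be lowered, even asymptotically and among path-monotone designs.*

**(c)** *For $\alpha\le1/2$,*
$$\frac{1+\sqrt2}{2}\,\alpha\le S(\alpha)\le\frac32\,\alpha,\qquad\text{and}\qquad\lim_{\alpha\to0}\frac{S(\alpha)}{\alpha}=\frac{1+\sqrt2}{2}.$$

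*All the lower bounds use two $\mathcal N(0,1)$ arms and the bias $\epsilon_2=\log\log N_2/\sqrt{N_2}$ recommended in [1].*

So fewer samples need not give wider quantiles. In part (a), optimism stops the target arm early, but only at moments when its sample mean is low. The whole simulated distribution then lies to the left of the truth. These designs are outside the three examples of [1], so they do not contradict its theorem.

### 3.3 Optimism under Low-Regret Designs

Our second condition concerns designs that give a vanishing share of the rounds to any arm that is detectably worse.

Let $\Delta_a=\max_{b\ne a}\mu_b-\mu_a$ be the signed gap. For fixed $K$ and $C\ge1$, let $\mathcal P_C$ be the class of instances with $|\mu_a|\le C$, $\sigma_a\ge1/C$ and $\mathbb E(X_{a,1}-\mu_a)^4\le C$ for all $a$.

**Definition 2 (Gap-Regular Design).** A design is *gap-regular* if there are nonincreasing positive functions $n_T(\cdot)$ with the following property. Take any sequence of horizons $T\to\infty$, any bounded $d_T$ with $\sqrt T d_T\to\infty$, and any sequence of instances in any $\mathcal P_C$. Then $d_T^{-2}\ll n_T(d_T)\ll T$, and for each arm $a$,
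$$\Delta_a\le d_T\ \Rightarrow\ N_a\ge(1-o_P(1))\,n_T(d_T),\qquad \Delta_a\ge d_T\ \Rightarrow\ N_a\le(1+o_P(1))\,n_T(d_T).$$

The counts of tied or nearly tied arms may stay random in the limit. Both designs below pull each arm once at the start. In each, $k$ is an arm's current count and $v>0$ is any constant, which need not match the reward variance.

**Example 4 (Thompson Sampling).** In each round, draw independently from $\mathcal N(\bar X_{a,k},v/k)$ for each arm, and pull the arm with the largest draw.

**Example 5 (MOSS [16]).** Pull the arm that maximizes $\bar X_{a,k}+\sqrt{2v\max\{\log(T/(Kk)),0\}/k}$.

**Theorem 3 (Uniform Error Control for the Original Test).** *Let $\ell(n)>0$ satisfy $\ell(n)\to\infty$ and $\ell(n)/\sqrt n\to0$. Draw one $U\sim\mathrm{Unif}[1,2]$ independently of the data, and set $\epsilon_a=U\ell(N_a)/\sqrt{N_a}$. Use sample variances, and let $B\to\infty$ with $T$. For every gap-regular design and every $C\ge1$,*
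$$\lim_{T\to\infty}\ \sup_{P\in\mathcal P_C}\ \mathbb P(\text{the original test rejects }\theta_0=\mu_1)=\alpha .$$
*At each fixed instance in $\mathcal P_C$, the limiting error is at most $\alpha$ also with $U\equiv1$. Examples 4 and 5 are gap-regular, with $n_T(d)=2v\log(e+Td^2)/d^2$.*

**Remark 1 (The bias term).** The choice $\ell(n)=\log\log n$ satisfies (1), but Theorem 3 permits much smaller biases. The factor $U$ keeps the simulated instance away from a tie. The simulation is then asymptotically normal even when the real experiment is not.

### 3.4 Confidence Intervals

The set of values $\theta_0$ that are not rejected misses $\mu_1$ exactly when the test at $\theta_0=\mu_1$ rejects. Theorem 1(a) therefore gives coverage at least $1-\alpha-\delta$ in finite samples. Theorems 1(b) and 3 give uniform asymptotic coverage at least $1-\alpha$. The same holds for the smallest interval containing the set.

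**Remark 2 (Cost of reflection).** If the simulated law is centered normal and $B\to\infty$, reflection lengthens the acceptance region by the factor $(z_{\alpha/2}+z_{\alpha/4})/(2z_{\alpha/2})$. This is about $1.07$ at $\alpha=0.05$.

**Conclusion.** Optimism is valid for monotone designs if both tails are calibrated on the simulated lower tail, with a factor of two on one side. That factor cannot be reduced in general. For gap-regular designs, a randomized bias makes the original calibration uniformly valid.

## A Proofs of Theoretical Results

We begin with two lemmas on Gaussian stopping rules. Let $W$ be a standard Brownian motion, $\xi_i=W_i-W_{i-1}$ and $Z_t=W_t/t$. Let $\mathcal G_t$ be generated by the bridge $(W_s-sZ_t)_{s\le t}$ and by auxiliary randomness independent of $W$. In our application this randomness is the seed and the noise of the other arms.

These $\sigma$-fields increase with $t$, and $(Z_s)_{s\ge t}$ is independent of $\mathcal G_t$. Since $s\mapsto Z_{1/s}$ is a Brownian motion, the reflection principle shows that, for every finite integer-valued $\mathcal G$-stopping time $\nu\ge1$ and every $c\ge0$,
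$$Z_\nu\mid\mathcal G_\nu\sim\mathcal N(0,1/\nu),\qquad \mathbb P\Big(\inf_{t\ge\nu}Z_t\le-c\ \Big|\ \mathcal G_\nu\Big)=2\bar\Phi(c\sqrt\nu).\tag{3}$$

A *monotone rule* is a bounded positive integer $N(\xi)$, which may also depend on the auxiliary randomness, with two properties:

- the event $\{N\le n\}$ depends on $\xi$ only through $\xi_1,\dots,\xi_n$;
- $N(\xi+s)$ is nondecreasing in the constant $s$.

Such a rule is usually not a $\mathcal G$-stopping time. The main idea is to replace it by one. For a real sequence $u=(u_n)$, define
$$\nu(N,u)=\min\{n:\ N(\xi-Z_n+u_n)\le n\}.$$
This is the first $n$ by which the rule would have stopped, had the sample been shifted to have mean $u_n$. The condition at $n$ involves $\xi$ only through $\xi_i-Z_n$ for $i\le n$. So $\nu(N,u)$ is a bounded $\mathcal G$-stopping time.

**Lemma 1 (Stopping on Residuals).** *Let $N$ be a monotone rule and $\nu=\nu(N,u)$.*

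1. *If $Z_\nu\le u_\nu$, then $N\le\nu$.*
2. *If $Z_N\ge u_N$, then $\nu\le N$ and $Z_\nu\ge u_\nu$.*
3. *If $M$ is a monotone rule with $M\le N$ everywhere, and $u\le u'$, then $\nu(M,u)\le\nu(N,u')$.*

*Proof.* In part 1 the shift is nonnegative, so $N(\xi)\le N(\xi-Z_\nu+u_\nu)\le\nu$.

In part 2 the shift at $n=N(\xi)$ is nonpositive. Thus $N(\xi-Z_n+u_n)\le n$, and $\nu\le N$. If $Z_\nu<u_\nu$, part 1 would give $N=\nu$, contradicting $Z_N\ge u_N$.

Part 3 follows from $M(\xi-Z_n+u_n)\le N(\xi-Z_n+u'_n)$. ∎

**Lemma 2 (Tail Comparison).** *Let $M\le N$ be monotone rules, and let $c,\gamma\ge0$. Then*
$$\mathbb P\Big(\inf_{n\ge M}Z_n\le-c\Big)\le2\,\mathbb P(Z_M\le-c),\tag{4}$$
$$\mathbb P\big(Z_N\ge c-\gamma/\sqrt N\big)\le\mathbb P(Z_M\le-c)+\gamma.\tag{5}$$

*Proof.* For (4), let $\nu=\nu(M,-c)$ and $A=\{Z_M<-c\}$. Off $A$, Lemma 1 gives $\nu\le M$ and $Z_\nu\ge-c$. In particular,
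$$\mathbb E\bar\Phi(c\sqrt\nu)=\mathbb P(Z_\nu<-c)\le\mathbb P(A).$$
By (3), the left side of (4) is therefore at most
$$\mathbb P(A)+\mathbb P\Big(Z_\nu\ge-c,\ \inf_{t\ge\nu}Z_t\le-c\Big)=\mathbb P(A)+\mathbb E\bar\Phi(c\sqrt\nu)\le2\,\mathbb P(A).$$

For (5), put $u_n=-c-\gamma/\sqrt n$ and $u_n'=c-\gamma/\sqrt n$. Let $\nu=\nu(M,u)$ and $\nu'=\nu(N,u')$, so that $\nu\le\nu'$. Using Lemma 1, (3) and $\Phi'\le1/2$,
$$\mathbb P(Z_N\ge u'_N)\le\mathbb E\bar\Phi(c\sqrt{\nu'}-\gamma)\le\mathbb E\bar\Phi(c\sqrt\nu+\gamma)+\gamma=\mathbb P(Z_\nu<u_\nu)+\gamma\le\mathbb P(Z_M<u_M)+\gamma .$$
Since $u_M\le-c$, this proves (5). ∎

We also use the following standard fact.

**Lemma 3 (Anscombe).** *Suppose $N/n\to1$ in probability for deterministic $n\to\infty$, and the standardized fourth moments are bounded. Then $\sqrt n(\bar X_{a,N}-\mu_a)/\sigma_a$ converges in law to $\mathcal N(0,1)$.*

Indeed, Kolmogorov's inequality lets us replace $N$ by $n$, and Lyapunov's theorem then applies.

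Below, $\tilde F$ is the conditional CDF of $R^{(1)}$ given the data and the biases. When $B\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|\hat F-\tilde F|\to0$ in probability, uniformly over instances.

### A.1 Proof of Theorem 1

**Proof of (a).** Write row 1 as $\mu_1+\sigma_1\xi$. Fix any deterministic $\mu'$ with $\mu_1'=\mu_1$ and $\mu'_a\ge\mu_a$ for $a\ne1$. Run the design on the same noise and seed under $\mu$ and under $\mu'$. The resulting counts $N$ and $M$ of arm 1 are monotone rules, and $M\le N$ everywhere.

Let $F_-(x)=\mathbb P(R\le x)$ and $F_+(x)=\mathbb P(R\ge x)$. Lemma 2 with $\gamma=0$ applies to every such $\mu'$. Hence, on $\mathcal O$,
$$F_-(-c)\le2\tilde F(-c),\qquad F_+(c)\le\tilde F(-c)\qquad\text{for all }c\ge0.\tag{6}$$
The functions $F_\pm$ are deterministic, so the dependence between $\tilde F$ and $R$ causes no difficulty. Put $Q=\tilde F(-|R|)$. Since $\mathbb P(F_\pm(R)\le x)\le x$,
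$$\mathbb P(Q\le x,\ R\ge0,\ \mathcal O)\le x,\qquad\mathbb P(Q\le x,\ R<0,\ \mathcal O)\le2x.\tag{7}$$

Given the data and biases, $B\hat F(-|R|)$ is binomial with parameters $B$ and $Q$. Realize it as $\#\{i:V_i\le Q\}$, with uniforms $V_i$ independent of each other and of the data and biases. Let $k=\lfloor\beta(B+1)\rfloor$. If $k=0$, then $\hat p>\beta$. Otherwise $\hat p\le\beta$ exactly when $Q$ is below the order statistic $V_{(k)}$. As $\mathbb EV_{(k)}=k/(B+1)\le\beta$, (7) gives (2).

For the explicit bias, let $L_j=\log(K(j+1)(j+2)/\delta)$. If $\tilde\mu_a<\mu_a$ and $j_a=j$, then
$$\min_{n\le2^{j+1}}(S_{a,n}-n\mu_a)\le-2\sigma_a\sqrt{2^jL_j}.$$
By the Gaussian maximal inequality, this event has probability at most $e^{-L_j}$. Summing over $j\ge0$ and $a\ne1$ gives at most $\delta$.

**Proof of (b).** It suffices to prove (6), on $\mathcal O$ and w.h.p., with a deterministic additive error $o(1)$. The argument after (6) carries that error through to (2). Put $\Lambda=1+\log(T/m)$.

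*Step 1: coupling.* We claim that there are independent Brownian motions $W_a$, independent of the seed, such that
$$\max_{a,\ m\le n\le T}\frac{|S_{a,n}-n\mu_a-\sigma_aW_a(n)|}{\sqrt n}=o_P(\Lambda^{-3/2}),\qquad\max_a|\tilde\sigma_a-\sigma_a|=o_P(\Lambda^{-2}).\tag{8}$$
Under (ii), $\Lambda$ is bounded. Then (8) follows from Donsker's theorem, Skorokhod's representation and the strong law.

Under (i), we use Sakhanenko's theorem [17]. It states that, for $q>2$, independent centered $Y_1,\dots,Y_n$ can be coupled with independent centered Gaussians $Y_i'$ of the same variances so that
$$\mathbb E\max_{k\le n}\Big|\sum_{i\le k}(Y_i-Y_i')\Big|^q\le C_q\sum_{i\le n}\mathbb E|Y_i|^q.$$
Apply it independently on the blocks $(0,m]$ and $(2^{j-1}m,2^jm]$, $j\ge1$. By Minkowski's inequality, the largest coupling error up to time $2^jm$ has $L^q$ norm $O((2^jm)^{1/q})$. Dividing by $\sqrt{2^{j-1}m}$ and summing over $j$ shows that the first maximum in (8) is $O_P(r)$, where $r=m^{1/q-1/2}=o(\Lambda^{-3/2})$.

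The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$ for independent centered variables and $1\le p\le2$. Apply it with $p=q/2$ to the variables $(X_{a,i}-\mu_a)^2-\sigma_a^2$. Doob's inequality for reverse martingales then bounds their running averages by $O_P(r^2)$, uniformly over $n\ge m$. It also gives $\sup_{n\ge m}(\bar X_{a,n}-\mu_a)^2=O_P(1/m)$. Thus $|\tilde\sigma_a-\sigma_a|=O_P(r^2)$, which completes (8).

Choose a deterministic $\delta_T=o(\Lambda^{-2})$ with $\max_a|\tilde\sigma_a-\sigma_a|\le\delta_T$ w.h.p. Fix any deterministic vector $s$ with $\max_a|s_a-\sigma_a|\le\delta_T$. Let $G$ be the Gaussian table with partial sums $S^G_{a,n}=n\mu_a+s_aW_a(n)$.

Doob's inequality on dyadic blocks gives $\max_{m\le n\le T}|W_a(n)|/\sqrt n=O_P(\sqrt\Lambda)$. So there is a deterministic $\eta=o(\Lambda^{-3/2})$, not depending on $s$, such that w.h.p.
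$$|S_{a,n}-S^G_{a,n}|\le\eta\sqrt n\qquad\text{for all }a\text{ and }m\le n\le T.\tag{9}$$

*Step 2: sandwich.* Let $g(n)=\eta\min\{\sqrt n,\,n/\sqrt m\}$. Form tables $G^\pm$ by adding $\pm g$ to the partial sums of row 1 of $G$, and $\mp g$ to those of the other rows. By Cauchy–Schwarz,
$$\sum_{n\le T}(g(n)-g(n-1))^2\le\int_0^Tg'(t)^2\,dt\le\eta^2\Lambda .$$
Pinsker's inequality shows that the law of each of $G^\pm$ is within total variation distance $\tau=O(\eta\sqrt\Lambda)=o(1/\Lambda)$ of the law of $G$.

Let $N^\pm$ be the counts of arm 1 on $G^\pm$. Path-monotonicity gives $N^-\le N^+$ always, and $N^-\le N_1\le N^+$ on (9). Both counts lie in $[m,T]$, so
$$0\le\mathbb E\log(N^+/N^-)\le2\tau\log(T/m)\to0.$$
Hence $N^+/N^-\to1$ in probability.

*Step 3: tails.* Fix $\mu'$ as in part (a). Let $F'$ be the CDF of the sample-mean error of arm 1 under Gaussian arms with means $\mu'$ and standard deviations $s$. Let $c\ge0$.

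On (9), the running means of row 1 of $G^-$ lie below the true ones for $n\ge m$. So $R\le-c$ forces one of them, at an index $n\ge N^-$, to be at most $\mu_1-c$. Replace $G^-$ by $G$ at cost $\tau$ and apply (4). This gives
$$F_-(-c)\le2F'(-c)+o(1).$$

For the other tail, note that $N^-$ is a stopping time for $W_1$, given the seed and the other rows. Kolmogorov's inequality after this time, together with $N^+/N^-\to1$, gives
$$\max_{N^-\le n\le N^+}|W_1(n)-W_1(N^-)|=o_P(\sqrt{N^-}).$$
Let $R^-$ be the sample mean of arm 1 on $G^-$, minus $\mu_1$. Then (9) yields $N^-R^-\ge N_1R-o_P(\sqrt{N^-})$.

Fix $\gamma>0$. Outside an event of vanishing probability that does not depend on $c$, the inequality $R\ge c$ therefore implies $R^-\ge c-\gamma s_1/\sqrt{N^-}$. Here we used $N_1c\ge N^-c$. Replace $G^-$ by $G$ and apply (5) to get
$$F_+(c)\le F'(-c)+\gamma+o(1).$$

All errors are uniform in $c$, $s$ and $\mu'$, and $\gamma$ is arbitrary. Substituting $(\mu',s)=(\tilde\mu,\tilde\sigma)$ proves the approximate form of (6).

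Finally, (8) and the Brownian law of the iterated logarithm give $|\hat\mu_a-\mu_a|=O_P(\sqrt{\log\log N_a/N_a})$. So (1) implies $\mathbb P(\mathcal O)\to1$. ∎

### A.2 Proof of Theorem 2

All constructions have two $\mathcal N(0,1)$ arms and $\theta_0=0$. For large $T$, let
$$h=\lfloor T/2\rfloor,\qquad\lambda=\log\log h,\qquad m=\lceil T/\lambda\rceil.$$
First pull arm 2 exactly $h$ times, with sample mean $\bar Y$. Then pull arm 1 until the first $n\ge m$ at which a stopping condition holds, or until time runs out. Give any remaining rounds to arm 2.

Since $h\le N_2\le T$, we have $\hat\mu_2=O_P(T^{-1/2})$ and $\epsilon_2\ge\lambda/\sqrt T$. Thus $\sqrt m\,\tilde\mu_2\to\infty$ in probability, and $\mathbb P(\mathcal O)\to1$.

**Proof of (a).** Use the path-monotone condition
$$\bar X_{1,n}\le\bar Y-\lambda/\sqrt h-1/\sqrt n .$$
In the real experiment, $\sup_{n\ge m}|\bar X_{1,n}|=O_P(\sqrt{\lambda/T})$, so w.h.p. the condition never holds. Then $R=O_P(T^{-1/2})$, $N_2=h$ and $\tilde\mu_2=\bar Y+\lambda/\sqrt h$.

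In a simulation, the threshold is therefore $O_P(T^{-1/2})-1/\sqrt n$. W.h.p. it lies between $-2/\sqrt n$ and $-1/(2\sqrt n)$ for all $m\le n\le T/\sqrt\lambda$. The ratio of the endpoints of this range diverges. By Brownian scaling and $\inf_{t\ge1}W_t/\sqrt t=-\infty$, the simulated arm stops within the range w.h.p.

It follows that $\sqrt T R^{(1)}\le-\lambda^{1/4}/2$ w.h.p. Hence $\mathbb E\hat F(R)=\mathbb P(R^{(1)}\le R)\to1$, and the original test rejects w.h.p.

**Proof of (b).** Always stopping at $m$ attains the first bound of (2) in the limit. For the second, fix $z>z_\beta$ and stop when
$$\bar X_{1,n}<\bar Y-z/\sqrt m.\tag{10}$$
A simulation stops at $m$ w.h.p., so $\hat p=\bar\Phi(\sqrt m|R|)+o_P(1)$.

In the real experiment, $\sqrt m\,\bar Y\to0$ in probability and $(T-h)/m\to\infty$. So (10) occurs with limiting probability $\mathbb P(\inf_{t\ge1}Z_t<-z)=2\bar\Phi(z)$. When it occurs, $R<0$ and $\hat p\le\beta$, apart from an event of vanishing probability. Now let $z\downarrow z_\beta$.

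**Proof of (c).** We reduce the problem to stopping a reflected Brownian motion, a type of problem familiar from the Russian option [19].

For any $m>0$, put $D_t=Z_t-\min_{m\le s\le t}Z_s$. In the clock $1/m-1/t$, the process $Z_t-Z_m$ is a $\mathcal G$-Brownian motion on $[0,1/m]$. Its remaining increment after $t$ is $-Z_t$. By Lévy's theorem, $D$ is a reflected Brownian motion in this clock.

Let $\nu\ge m$ be a finite stopping time of the right-continuous version of $\mathcal G$. For $c>0$, put $x=c\sqrt\nu$ and $w=D_\nu\sqrt\nu$. The strong Markov property has two consequences. First, the events
$$E_+=\{Z_\nu>c\},\qquad E_-=\Big\{\min_{m\le t\le\nu}Z_t<-c\Big\}=\{Z_\nu<D_\nu-c\}$$
have conditional probabilities $\bar\Phi(x)$ and $\bar\Phi(x-w)$. Second,
$$\mathbb E\big[\bar\Phi(x-w)+\bar\Phi(x+w)\big]=\mathbb P(D_\infty>c)=2\bar\Phi(c\sqrt m).\tag{11}$$

*Upper bounds.* Take a sequence as in the definition of $S(\alpha)$, and rescale so that $\sigma_1=1$. By Lemma 3, the conditional law of $\sqrt{m_T}R^{(1)}$ tends to $\mathcal N(0,1)$ in probability. On $\mathcal O$, the conditional law of the simulated count is stochastically below the law of $N_1$. Hence $N_1\ge(1-o_P(1))m_T$.

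Fix $0<z<z_{\alpha/2}$. For small $\eta>0$, let $m=\lceil(1-\eta)m_T\rceil$, $N=\max\{N_1,m\}$ and $c=z/\sqrt m$. Then $N$ is a monotone rule, and the rejection probability is at most $\mathbb P(|Z_N|>c)+o(1)$. Lemma 2 with $M\equiv m$ bounds this probability by $3\bar\Phi(z)$. Letting $z\uparrow z_{\alpha/2}$ gives $S(\alpha)\le3\alpha/2$.

For a finer bound, take $\nu=\nu(N,c)\ge m$. If $Z_\nu<c$, Lemma 1 gives $Z_N<c$ and $N\le\nu$. So $\{|Z_N|>c\}\subseteq E_+\cup E_-$ almost surely. By (11),
$$\mathbb P(|Z_N|>c)\le2\kappa(z)\bar\Phi(z),\qquad\kappa(z)=\sup_{x\ge z,\ w\ge0}\frac{\bar\Phi(x)+\bar\Phi(x-w)}{\bar\Phi(x-w)+\bar\Phi(x+w)}.$$
As $\kappa$ is nonincreasing, $S(\alpha)\le\kappa(z_{\alpha/2}/2)\,\alpha$.

Write $w=t/x$. As $x\to\infty$, Mills' ratio gives $\bar\Phi(x\mp t/x)/\bar\Phi(x)\to e^{\pm t}$, uniformly for $0\le t\le t_0$. For $t\ge t_0$, the fraction defining $\kappa$ is at most $1+\bar\Phi(x)/\bar\Phi(x-t_0/x)$, which tends to $1+e^{-t_0}$. Taking $t_0$ large,
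$$\lim_{z\to\infty}\kappa(z)=\max_{y\ge1}\frac{1+y}{y+1/y}=\frac{1+\sqrt2}{2},$$
with the maximum at $y=1+\sqrt2$.

*Lower bound.* Let $y=1+\sqrt2$ and fix $z>z_{\alpha/2}$, so that $\bar\Phi(z)<1/4$. For $x\ge z$, define $w_*(x)>0$ by
$$\bar\Phi(x-w_*(x))=y\,\bar\Phi(x).$$
This function is continuous and tends to zero. Also $w_*(x)<2x$, because $(1+y)\bar\Phi(x)<1$.

In the Brownian set-up take $m=1$, $c=z$ and
$$\nu=\inf\{t\ge1:\sqrt t\,D_t>w_*(z\sqrt t)\}.$$
Almost surely $1<\nu<\infty$, since $D_1=0$ and $D_\infty>0$. At $\nu$ we have $w=w_*(x)<2x$, so $E_+$ and $E_-$ are disjoint. Log-concavity of $\bar\Phi$ gives $\bar\Phi(x+w)\le\bar\Phi(x)/y$. By (11),
$$\mathbb P(E_+\cup E_-)=(1+y)\,\mathbb E\bar\Phi(x)\ge\frac{1+y}{y+1/y}\cdot2\bar\Phi(z)=(1+\sqrt2)\,\bar\Phi(z).$$

Return to the two-armed construction with $m=\lceil T/\lambda\rceil$. Stop when (10) holds or when
$$\sqrt n\Big(\bar X_{1,n}-\min_{m\le k\le n}\bar X_{1,k}\Big)>w_*\big(z\sqrt{n/m}\big).\tag{12}$$
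Condition (12) is shift invariant, so the design is monotone. A simulation stops at $m$ w.h.p., so it is stable.

For all $T$ at once, realize $\sqrt m\,\bar X_{1,n}=Z_{n/m}$, and realize $\sqrt h\,\bar Y$ as one independent standard normal variable. By path continuity and the strict inequality defining $\nu$, the first time of (12), divided by $m$, converges to $\nu$ almost surely.

On $E_-$, for large $T$ the design stops by (10), so $\sqrt mR\le-z+o(1)$. On $E_+$, it stops either by (10), or by (12) with $\sqrt mR=Z_\nu+o(1)$. In every case $\liminf\sqrt m|R|\ge z>z_{\alpha/2}$. Fatou's lemma gives $S(\alpha)\ge(1+\sqrt2)\bar\Phi(z)$. Let $z\downarrow z_{\alpha/2}$. ∎

### A.3 Proof of Theorem 3

Take any sequence of instances in $\mathcal P_C$. Pass to a subsequence along which every $\sqrt T\Delta_a$ converges in $[-\infty,\infty]$. Gap-regularity gives three facts.

- **(R1)** If $\sqrt T\Delta_a\to\infty$, then $N_a/n_T(\Delta_a)\to1$ in probability.
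- **(R2)** If $\sqrt T\Delta_a\to-\infty$, then $N_a/T\to1$ in probability, because (R1) applies to all other arms.
- **(R3)** If $\sqrt T\Delta_a$ is bounded, then $T/N_a=O_P(1)$. Indeed, taking $d_T=M_T/\sqrt T$ gives $N_a\ge T/M_T^2$ w.h.p., however slowly $M_T\to\infty$.

Each $N_a$ is thus within tight factors of a diverging deterministic sequence. Kolmogorov's inequality gives $\sqrt{N_a}(\hat\mu_a-\mu_a)=O_P(1)$ and $\tilde\sigma_a/\sigma_a\to1$ in probability. So the simulated instance lies w.h.p. in a fixed class $\mathcal P_{C'}$. Since $\ell(N_a)\to\infty$ and $N_a\le T$, its gap $\tilde\Delta=\max_{a\ne1}\tilde\mu_a-\mu_1$ satisfies
$$\sqrt T(\tilde\Delta-\Delta_1)\to\infty\quad\text{in probability}.\tag{13}$$

Given the data, $\sqrt T\tilde\Delta$ increases in $U$ with slope at least $\min_{a\ne1}\ell(N_a)$. For each fixed $M$, therefore,
$$\mathbb P\big(\sqrt T|\tilde\Delta|\le M\mid\text{data}\big)\le\frac{2M}{\min_{a\ne1}\ell(N_a)}\to0\quad\text{in probability}.\tag{14}$$
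Hence $\sqrt T|\tilde\Delta|\ge M_T$ w.h.p., for some deterministic $M_T\to\infty$.

Put $\tilde n=n_T(\tilde\Delta)$ if $\tilde\Delta>0$, and $\tilde n=T$ otherwise. Facts (R1), (R2) and Lemma 3 hold along every deterministic sequence. They therefore hold uniformly over the instances in $\mathcal P_{C'}$ with $\sqrt T|\Delta_1|\ge M_T$. This gives
$$\sup_x\big|\hat F(x)-\Phi(\sqrt{\tilde n}\,x/\sigma_1)\big|\to0\quad\text{in probability}.$$
For each $0<z<z_{\alpha/2}$, the rejection probability is then at most $\mathbb P(\sqrt{\tilde n}|R|>z\sigma_1)+o(1)$. There are three cases.

- If $\sqrt T\Delta_1\to\infty$, then $\tilde n\le n_T(\Delta_1)$ w.h.p., by (13). By (R1) and Lemma 3, the limiting probability is at most $2\bar\Phi(z)$.
- If $\sqrt T\Delta_1\to-\infty$, then $\tilde n\le T$ w.h.p. Fact (R2) and Lemma 3 give the same bound.
- If $\sqrt T\Delta_1$ is bounded, then $\tilde n=o_P(T)$ by (13), while $\sqrt TR=O_P(1)$ by (R3). The probability tends to zero.

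Letting $z\uparrow z_{\alpha/2}$ proves the upper bound $\alpha$. At a fixed instance with $\Delta_1<0$, we have $\tilde\Delta\to\Delta_1$ in probability and $\tilde n=T$ w.h.p. The error there tends to exactly $\alpha$.

The randomness of $U$ was used only in (14). At a fixed instance, $\sqrt T|\tilde\Delta|\to\infty$ holds without it. This follows from (13) if $\Delta_1\ge0$, and from $\tilde\Delta\to\Delta_1$ if $\Delta_1<0$.

**Gap-regularity of the examples.** Rescale the rewards so that $v=1$. Write $d=d_T$, $L=\log(Td^2)\to\infty$ and $n=2L/d^2\sim n_T(d)$. The function $n_T$ is decreasing, and $d^{-2}\ll n\ll T$. Let $\mu^\star$ be the largest mean. We must show that, for fixed $x$, w.h.p.:

- $N_a\le xn+o_P(n)$ if $\Delta_a\ge d$ and $x>1$;
- $N_a>xn$ if $\Delta_a\le d$ and $0<x<1$.

Put $\psi(t)=(1+|\log t|)^{1/3}$ and
$$Y=\max_b\ \sup_k\ \sqrt k\,|\bar X_{b,k}-\mu_b|\big/\psi(kd^2).$$
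Doob's $L^4$ inequality on the blocks $2^j\le kd^2<2^{j+1}$ gives $\mathbb EY^4=O\big(\sum_{j\in\mathbb Z}(1+|j|)^{-4/3}\big)=O(1)$.

It therefore suffices to condition on a table with $Y\le y$, for fixed $y$, and to prove bounds that are uniform over such tables. For each fixed $\eta\in(0,1/2)$ and all large $T$,
$$|\bar X_{b,k}-\mu_b|\le\eta d\qquad\text{for all }b\text{ and all }k\ge n.\tag{15}$$
Implied constants below may depend on $x,y,\eta$ and $K$.

**Proof for Example 4.** We use the geometric waiting-time argument of Agrawal and Goyal [20]. For fixed gaps, the conclusion is known [9, 10].

Suppose $x'\ge1$, $s>\eta$ and $x'(s-\eta)^2\ge1$. By (15), the expected number of rounds in which arm $b$ has at least $x'n$ pulls and draws above $\mu_b+sd$ is at most
$$T\exp\big(-x'n(s-\eta)^2d^2/2\big)\le Te^{-L}=d^{-2}=o(n).\tag{16}$$

*Upper bound.* Let $\Delta_a\ge d$ and $x>1$. Choose $\eta$ with $x(1-2\eta)^2\ge1$. Call a round *low* if all draws are at most $\mu^\star-\eta d$. By (16) with $s=1-\eta$, the expected number of pulls of arm $a$ outside low rounds, once it has $xn$ pulls, is $o(n)$.

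To count low rounds, fix an optimal arm and suppose it has $k$ pulls. Whenever all other draws are at most $\mu^\star-\eta d$, this arm exceeds that level, and is pulled, with probability at least
$$p_k=\Phi\big(\eta\sqrt{kd^2}-y\psi(kd^2)\big).$$
So the expected number of low rounds at count $k$ is at most $1/p_k-1$. Gaussian tail bounds, with $\psi(t)^2=o(|\log t|)$ at zero and at infinity, give
$$1/p_k-1=O\big(\min\{(kd^2)^{-1/2},(kd^2)^{-2}\}\big).$$
By comparison with an integral, the sum over $k$ is $O(d^{-2})=o(n)$. Markov's inequality gives $N_a\le xn+o_P(n)$.

*Lower bound.* Let $\Delta_a\le d$ and $x<1$. Choose $\eta$ with $\rho:=x(1+\eta)(1+2\eta)^2<1$. Call a round *open* if all arms other than $a$ draw at most $\mu^\star+2\eta d$.

In a round that is not open, either $a$ is pulled, or the pulled arm $b$ drew above $\mu_b+2\eta d$. By (16) with $s=2\eta$ and $x'=\eta^{-2}$, the second possibility occurs $O(n)$ times in expectation.

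In an open round, arm $a$ with $k\le xn$ pulls is chosen with probability at least
$$q_k=\bar\Phi\big((1+2\eta)d\sqrt k+y\psi(kd^2)\big).$$
For $s,t\ge0$ we have $1/\bar\Phi(s+t)\le C_\eta\exp((1+\eta)s^2/2+C_\eta t^2)$. Thus the expected number of open rounds while arm $a$ has at most $xn$ pulls is at most
$$\sum_{k\le xn}\frac1{q_k}=O\Big(e^{\rho L}\sum_{k\le n}\big[(kd^2)^{-1/2}+(kd^2)^{1/2}\big]\Big)=O\big(e^{\rho L}L^{3/2}d^{-2}\big)=o(T).$$
On $\{N_a\le xn\}$, every round is of one of these two kinds, an initial round, or a pull of $a$. So $T\,\mathbb P(N_a\le xn)=o(T)$, as required.

**Proof for Example 5.** Let $u(k)$ be the exploration bonus, which is nonincreasing. For fixed $x>0$, we have $u(\lceil xn\rceil)/d\to x^{-1/2}$.

For $k\le n$ and large $T$, $ku(k)^2/2=L-\log(Kkd^2)$. Its ratio to $\psi(kd^2)^2$ diverges uniformly in such $k$. Hence $|\bar X_{b,k}-\mu_b|\le\eta u(k)$ for $k\le n$. Together with (15), this shows that an optimal arm's index never falls below $\mu^\star-\eta d$.

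If $\Delta_a\ge d$ and $x>1$, choose $\eta$ with $x^{-1/2}+2\eta<1$. After $\lceil xn\rceil$ pulls, the index of arm $a$ is below $\mu^\star-\eta d$. It is never pulled again.

If $\Delta_a\le d$ and $x<1$, choose $\eta$ with $(1-\eta)x^{-1/2}>1+3\eta$. While arm $a$ has at most $xn$ pulls, its index exceeds $\mu^\star+3\eta d$. Any other arm with $\lceil n/\eta^2\rceil$ pulls has an index below that level. So $N_a\le xn$ would force $T=O(n)$, which is false for large $T$. ∎

### A.4 Monotonicity of Examples 1–3

Example 1 is immediate, since arm 1 receives the remaining rounds exactly when it wins the comparison of sample means.

For Example 3, raise the running means of arm 1, or lower those of arm 2. Use the same uniform variable at each round in the old and new runs. Whenever the two runs have equal counts, the new run pulls arm 1 if the old one does. The difference of their counts changes by at most one per round, so it never becomes negative.

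For Example 2, raise the running means of one arm $b$. The order in which the other arms are pulled does not depend on $b$, so merge them into a single arm. By the two-armed argument, $N_b$ does not decrease. The merged sequence is then cut off no later than before, so no other count increases. Apply this to one row at a time.

Sampling in proportion to positive weights $w_a(k,\bar X_{a,k})$ that are nondecreasing in the mean is also an index policy. By Rubin's exponential embedding [21], one may use the index $-\sum_{m\le j\le k}E_{a,j}/w_a(j,\bar X_{a,j})$. Here the $E_{a,j}$ are independent standard exponentials and $m\ge1$ is the number of initial pulls. This covers softmax sampling.

These arguments use only the ordering of running means, so they also prove path-monotonicity after a burn-in. ∎

## B Limitations and Broader Impacts

**Limitations.** The finite-sample guarantee needs Gaussian arms with known variances, and its nonparametric extension needs a burn-in. Our conditions are sufficient rather than necessary. They do not subsume the fixed-instance results of [1] for non-Gaussian UCB without burn-in or for general clipped designs. We do not treat general batched Thompson sampling or differences of means. The test of Theorem 3 is conservative when the target arm is nearly tied with its best competitor. The constant in Theorem 2(c) is identified exactly only as $\alpha\to0$. We report no numerical experiments.

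**Broader Impacts.** The designs in Theorem 2(a) and (b) are futility-stopping rules, so the original test should be used with care when arms can be dropped. For monotone designs, the reflected test is a safeguard that can be computed from simulations already run.
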